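# Bilayers Suffice: Universal Nonlocal Kernel Features for Periodic Metamaterials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meta-learnt nonlocal operator regression assumes that the kernels of different microstructures share a few features. We determine how many features the acoustic waves of *all* one-dimensional bars with a given period require, and which training tasks supply them. The dispersion relation of every such bar is a signed mixture of those of quarter-wave bilayers, with total variation at most $8/\pi-1<1.55$. Hence features that fit these bilayers fit every microstructure, at any contrast. With $M$ features, the optimal error has exact order $M^{-3/2}q^M$ below the band edge, where $q$ is an explicit elliptic nome, and is $\exp(-\pi\sqrt M+O(\log M))$ on the whole band. Both rates are attained with $M$ training bilayers and $M$ frequency measurements.

## 1 Introduction

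A *nonlocal surrogate* replaces a heterogeneous material by a homogeneous one whose points interact through a kernel. Such models capture wave dispersion without resolving the interfaces, and nonlocal operator regression learns the kernel from data [1]. Each microstructure has its own kernel, so the regression has to be repeated for every new design.

To reduce this cost, Zhang, You and Yu proposed MetaNOR [2]. They assume that the kernels of all tasks lie in a common $M$-dimensional space, estimate this space by the method of [3], and fit only $M$ coefficients on a new task. In their experiments, three to seven features work well within one-parameter families of laminates. Their error analysis takes the common space as given. It does not explain why this space should exist, or whether it remains useful outside the training family.

This leads to the following question: *Can features learnt from one simple family of laminates serve every periodic microstructure, and how many features are needed?*

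For the acoustic band, we show that they can, and we find the optimal number. The unseen bar may have any number of phases, graded or merely measurable coefficients, and arbitrarily high contrast.

**Main Contributions:**

1. We prove a mixture formula that expresses every periodic bar through quarter-wave bilayers. For *any* feature space, the worst error over all bars is less than $1.55$ times the worst error over these bilayers. No constant below $1.447$ is possible (Theorem 3.1).
2. We find the optimal error for $M$ features, up to constants below the band edge and with the sharp exponent on the whole band. An explicit algorithm attains these rates (Theorem 3.2).
3. We show that these rates are a one-dimensional phenomenon. At oblique incidence, a one-parameter family of bilayers already forces algebraic decay (Proposition 4.1).

## 2 Nonlocal Operators and Dispersion Profiles

We scale the period to $1$. The total variation of a signed measure is written $\|\mu\|$. The letters $c,C$ denote positive constants independent of $M$, and

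$$A:=8/\pi-1=1.546\ldots$$

### 2.1 Periodic Bars and Kernel Features

A *bar* is a pair of measurable $1$-periodic functions $\rho,E$, bounded above and below by positive constants that may depend on the bar. Its displacement satisfies

$$u_{tt}=\mathcal L^+u:=\rho^{-1}(Eu_x)_x .$$

Its effective wave speed is given by $c_0^{-2}=\int_0^1\rho\,\int_0^1E^{-1}$.

Let $\Delta(\lambda)$ be half the trace of the transfer matrix of $-\mathcal L^+u=\lambda u$ over one period. We use the following facts from Floquet theory [4]. The function $\Delta$ is entire of order at most $1/2$, and $\Delta(\lambda)=1-\lambda/(2c_0^2)+O(\lambda^2)$. The zeros of $1-\Delta$ are the periodic eigenvalues, which are nonnegative and infinite in number. On the first spectral band, $\Delta$ decreases from $1$ to $-1$.

On that band, $\Delta(\omega^2)=\cos k$ defines the acoustic branch $\omega(k)$ for $|k|\le\pi$. We write

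$$\omega(k)^2=4c_0^2\,z\,F(z),\qquad z=\sin^2(k/2),\tag{1}$$

and call $F\in C[0,1]$ the *profile* of the bar. We will see that $1\le F<4$, so errors in $F$ are comparable to relative errors in $\omega^2$.

A nonlocal operator $\mathcal L_\gamma u=\int\gamma(|y|)(u(x+y)-u(x))\,dy$ has the dispersion relation

$$\omega^2=\hat\gamma(k):=\int\gamma(|y|)(1-\cos ky)\,dy .$$

This is linear in $\gamma$, so $M$ kernel features produce a space of functions $\hat\gamma/z$ of dimension at most $M$. Fix a largest wavenumber $\kappa\in(0,\pi]$ and put $\beta=\sin(\kappa/2)$. With distances taken in $C[0,\beta^2]$, the best accuracy of $M$ features is the Kolmogorov width

$$d_M(\kappa):=\inf_{\dim V\le M}\ \sup_{\text{bars}}\ \operatorname{dist}(F,V).$$

This number is unchanged if we allow only polynomial kernels with a fixed horizon $\delta$, as in [2], because their functions $\hat\gamma/z$ are dense. Indeed, a measure annihilating them annihilates $(1-\cos ky)/z$ for $0\le y\le\delta$. It then annihilates $k^{2j}\cdot k^2/z$ for every $j\ge0$, and so is zero.

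### 2.2 Quarter-Wave Bilayers

For $0<r\le1$, take $\rho=1$ and two layers with moduli $1$ and $r^2$ and thicknesses $1/(1+r)$ and $r/(1+r)$. The two travel times are equal. Multiplying the transfer matrices gives $\sin^2(\omega/(1+r))=\tau z$, where

$$\tau=\frac{4r}{(1+r)^2}\in(0,1].$$

Since $c_0^2=r$, this bilayer has the profile

$$F_\tau(z)=G(\tau z),\qquad G(x):=\frac{\arcsin^2\sqrt x}{x}=\sum_{n\ge0}g_nx^n,\qquad g_{n-1}=\frac{4^n}{2n^2\binom{2n}{n}} .$$

We write $\omega_\tau$ for its acoustic branch and $F_0=1$ for the limiting profile. The inequalities $(4n)^{-1/2}\le4^{-n}\binom{2n}n\le(\pi n)^{-1/2}$ give

$$\tfrac{\sqrt\pi}{2}(n+1)^{-3/2}\le g_n\le(n+1)^{-3/2}.\tag{2}$$

## 3 Meta-Learning from Bilayers

We keep the two stages of MetaNOR, but prescribe the training tasks and the test measurements.

**Step 1: Choose the Training Tasks.** If $\kappa<\pi$, let $\mathsf K,\mathsf K'$ be the complete elliptic integrals of the first kind with moduli $\beta$ and $\sqrt{1-\beta^2}$. Set

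$$\tau_m=\operatorname{sn}^2\!\Big(\frac{2m-1}{2M}\mathsf K;\beta\Big),\qquad m=1,\dots,M.$$

If $\kappa=\pi$, set $\tau_M=1$ and $\tau_m=(1-x_m)/(1+x_m)$ for $m<M$, where $x_1,\dots,x_{M-1}$ are the Ganelius points of Lemma C.2.

**Step 2: Meta-Train.** Take $V_M=\operatorname{span}\{F_{\tau_1},\dots,F_{\tau_M}\}$.

**Step 3: Meta-Test.** Measure the frequency of the new bar at the wavenumbers $k_j\in(0,\kappa]$ with $\sin^2(k_j/2)=\beta^2\tau_j$. Determine $\tilde\omega^2=\sum_mC_m\omega_{\tau_m}^2$ from

$$\tilde\omega^2(k_j)=\omega^2(k_j),\qquad j=1,\dots,M.$$

Up to diagonal factors, the matrix of this system is the positive definite matrix $[G(\beta^2\tau_j\tau_m)]$. The result is $\tilde\omega^2=4c_0^2z\,I_MF$, where $I_M$ is interpolation from $V_M$ at the points $\beta^2\tau_j$. The value of $c_0$ need not be known.

**Step 4: Recover the Kernel.** Expand $\tilde\omega^2=2\sum_{n\ge1}\tilde\gamma_n(1-\cos nk)$, and set

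$$\tilde{\mathcal L}u(x)=\sum_{n\ge1}\tilde\gamma_n\big(u(x+n)-2u(x)+u(x-n)\big).$$

The coefficients $\tilde\gamma_n$ are absolutely summable. This follows from (2), since the Fourier coefficients of $z$ have absolute sum $1$.

### 3.1 Transfer to Unseen Microstructures

Let $z_*\ge1$ be the maximum of $(1-\Delta)/2$ between $0$ and the first positive periodic eigenvalue.

**Theorem 3.1.** *For every bar there is a unique finite signed measure $\mu$ on $(0,1]$ such that*

$$F(z)=\int F_\tau(z)\,d\mu(\tau),\qquad0\le z\le1.\tag{3}$$

*It has total mass $1$ and satisfies $\|\mu\|\le A$. It is carried by $(0,1/z_*]$ and has a positive atom at $1/z_*$. Consequently, for every $\kappa$ and every finite-dimensional space $V\subset C[0,\beta^2]$,*

$$\sup_{\text{bars}}\operatorname{dist}(F,V)\le A\sup_{0<\tau\le1}\operatorname{dist}(F_\tau,V).\tag{4}$$

*Neither in the bound on $\|\mu\|$ nor in (4) can $A$ be replaced by a number smaller than $2\sqrt2\,e/\pi-1=1.447\ldots$*

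The proof, in Appendix B, continues the acoustic branch analytically through its first branch point and then inverts an Abel transform. The last assertion shows that negative weights cannot be avoided.

### 3.2 Prediction Error Bounds

Let $\varepsilon_M(\kappa):=\sup_{\text{bars}}\|F-I_MF\|_{C[0,\beta^2]}$ be the worst error of the algorithm.

**Theorem 3.2.** *(a) Let $\kappa<\pi$, $q=e^{-\pi\mathsf K'/\mathsf K}$ and $\vartheta=(1-\beta)/(1+\beta)$. For all $M\ge1$,*

$$\frac{\sqrt\pi}{2}\Big(\frac{\vartheta}{M+1}\Big)^{3/2}q^M\le d_M(\kappa)\le\varepsilon_M(\kappa)\le\frac{4A\,q^M}{(1-\beta^2)(1+\vartheta M)^{3/2}} .$$

*(b) On the whole band, for all $M\ge2$,*

$$c\,M^{-9/2}e^{-\pi\sqrt M}\le d_M(\pi)\le\varepsilon_M(\pi)\le C\,e^{-\pi\sqrt M}.$$

*For any $\tau_0\in(0,1)$, the lower bound in (b) holds already for the bilayers with $\tau\ge\tau_0$, with $c$ depending on $\tau_0$.*

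The proof is given in Appendix C.

**Remark 1.** The theorem also controls solutions. Let $u_0\in L^2(\rho\,dx)$ be a superposition of acoustic Bloch waves with $|k|\le\kappa$. Translation by $n$ multiplies such a wave by $e^{ink}$, so $\mathcal L^+$ and $\tilde{\mathcal L}$ act on it as $-\omega^2(k)$ and $-\tilde\omega^2(k)$. If $\varepsilon_M\le1$, then $F\ge1$ gives $\tilde\omega^2\ge0$ and $|\tilde\omega-\omega|\le\varepsilon_M\omega$ on this range. The true and surrogate solutions starting from $u_0$ at rest therefore satisfy

$$\|\tilde u(t)-u(t)\|_{L^2(\rho\,dx)}\le\varepsilon_M\,|t|\,\Big(\int E\,|u_0'|^2\,dx\Big)^{1/2}.$$

## 4 Applications to Laminates

### 4.1 Wave Propagation in Bars

**Number of features.** The table evaluates the upper bound of Theorem 3.2(a), rounded upward. Each entry bounds the relative error in $\omega^2$ for every bar.

| Shortest wavelength | $q$ | $M=3$ | $M=5$ | $M=7$ |
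|---|---|---|---|---|
| 4 periods ($\kappa=\pi/2$) | $e^{-\pi}$ | $5.4\cdot10^{-4}$ | $7.4\cdot10^{-7}$ | $1.1\cdot10^{-9}$ |
| 2.4 periods ($\kappa=5\pi/6$) | $e^{-\pi/\sqrt3}$ | $0.38$ | $9.4\cdot10^{-3}$ | $2.4\cdot10^{-4}$ |

For $\kappa=\pi/2$ and $M=3$, the training bilayers have $r\approx0.024$, $0.217$ and $0.641$.

**Varying Young's modulus.** Bars with distinct values of $z_*$ have linearly independent profiles, because the rightmost atom in a linear combination of their measures cannot cancel.

The periodic experiment in [2] uses $\rho=1$, equal thicknesses, and moduli $1$ and $r^2$ with $0.45\le r\le0.85$. With $\theta=\omega/2$,

$$\Delta=\cos\theta\cos(\theta/r)-\tfrac12(r+r^{-1})\sin\theta\sin(\theta/r).$$

At $r=0.85$ we have $|\Delta|<1.02$ for real $\theta$. At $r=1/2$ we have $\Delta=\cos\theta\,(1-\frac92\sin^2\theta)$, which reaches $-19/16$ in the first gap, at $\theta=\pi/3$. Since $z_*$ is continuous in $r$, it takes infinitely many values. Thus no finite set of features reproduces even this family's dispersion curves exactly.

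### 4.2 Oblique Incidence

Consider $\rho(x_1)u_{tt}=\nabla\cdot(E(x_1)\nabla u)$ in the plane, with layers of thickness $1/2$ in which $(\rho,E)=(1,1)$ and $(\varrho,2)$. Let $\lambda_\varrho(k_1,k_2)$ be the lowest squared Bloch frequency.

**Proposition 4.1.** *For every space $V\subset C([0,\pi]^2)$ of dimension at most $M$,*

$$\sup_{3/4\le\varrho\le1}\operatorname{dist}(\lambda_\varrho,V)\ge c\,M^{-3/2}.$$

The cause is a band crossing whose position moves with the material; see Appendix D.

## 5 Conclusion

For acoustic waves in periodic bars, a small shared feature space always exists. One family of bilayers generates it at the optimal rate, and it transfers to all microstructures with a loss below $1.55$.

Our results assume a common period and noiseless frequency measurements, and they do not cover disordered bars or higher bands. The best constant in Theorem 3.1, which lies between $1.447$ and $1.547$, and the power of $M$ in Theorem 3.2(b) remain open.

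## Appendix A: Related Works

**Kernels and Dispersion.** Weckner and Silling [5] determine nonlocal kernels from a given dispersion relation. Lóczi and Ketcheson [6] derive the long-wave series of a periodic bar to all orders and prove universal bounds on its first two dispersive coefficients. Theorem 3.1 constrains the entire branch. Shmuel and Band [7] found a different universality, which encodes the spectra of two-phase laminates on a torus. In statics, the Bergman representation [8] writes the effective conductivity of a two-phase composite as a mixture of elementary functions of the contrast. We are not aware of an earlier version of (3).

**Widths of Band Structures.** Srivastava [9] proves exponential width bounds for the Bloch modes of a given medium as the wave vector varies, with rates depending on a spectral gap. Here the microstructure ranges over an infinite-dimensional class, gaps may close, and the bounds are two-sided.

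**Analytic Tools.** The conformal map in Lemma B.1 is a comb map in the sense of Marchenko and Ostrovskii; see [10]. Pick properties of inverses of real-rooted polynomials appear in Uchiyama [11]. We need a stronger property, in a square-root variable.

The use of Blaschke products for widths is due to Fisher and Micchelli [12]. Zolotarev-type upper bounds for low-rank approximation are developed in [13, 14]. Identity (10) is an elementary form of Carleson's formula for the Dirichlet integral [15], and the averaging argument in C.2 follows Newman [16].

## Appendix B: Detailed Proof of the Mixture Formula

Put $\ell=\lambda/(4c_0^2)$ and $p(\ell)=(1-\Delta(\lambda))/2$. By Hadamard's theorem,

$$p(\ell)=\ell\prod_{j\ge1}(1-\ell/\ell_j),\qquad0<\ell_1\le\ell_2\le\cdots.$$

Since $p'/p$ is strictly decreasing on $(0,\ell_1)$, there is exactly one critical point $\ell_*$ in this interval, and $p(\ell_*)=z_*$. Let $f:[0,z_*]\to[0,\ell_*]$ be the inverse of $p$. By (1), $f(z)=zF(z)$ on $[0,1]$. As $p(\ell)\le\ell$ on $[0,\ell_*]$, we have $F\ge1$.

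**Lemma B.1.** *There is a probability measure $\nu$ on $[0,1]$ such that, with $w=\sqrt{1-z/z_*}$,*

$$f'(z)=\int\frac{1+s}{w(1+sw)}\,d\nu(s),\qquad0\le z<z_*.\tag{5}$$

*Proof.* First let $p$ be a polynomial of the above form, with simple zeros and degree $n\ge3$. On the upper half-plane, take the branch of $\Phi=\log(p/z_*)$ that is real on $(0,\ell_1)$. The zeros and poles of $\Phi'=p'/p$ are real, simple and interlacing. Thus $\Phi$ is the Schwarz–Christoffel map onto the strip $-(n-1)\pi<\operatorname{Im}t<\pi$ with the slits

$$(-\infty,t_j]-i(j-1)\pi,\qquad j=1,\dots,n-1,$$

removed, where the $t_j$ are real and $t_1=0$. In particular, the image contains

$$\Sigma=\{|\operatorname{Im}t|<\pi\}\setminus(-\infty,0].$$

The map $w\mapsto\log(1-w^2)$ takes the lower half-plane conformally onto $\Sigma$. Hence

$$L(w):=\Phi^{-1}\big(\log(1-w^2)\big)$$

maps the lower half-plane into the upper one. It is continuous up to $\mathbb R$, real on $[-1,\infty)$, and of size $O(|w|^{2/n})$ at infinity. For $0<w\le1$ it equals $f(z_*(1-w^2))$.

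For $W>1$, let

$$\psi(W):=\operatorname{Im}L(-W)=\operatorname{Im}\Phi^{-1}\big(\log(W^2-1)-i\pi\big).$$

This vanishes while $\log(W^2-1)\le t_2$. Afterwards it increases, because $\Phi'=1/\ell+\sum_j1/(\ell-\ell_j)$ has negative imaginary part, so that $\operatorname{Im}(\Phi^{-1})'>0$.

By reflection, $-L$ is a Pick function, and it has sublinear growth. Its Nevanlinna representation and an integration by parts give, for $w>0$,

$$-L'(w)=\frac1\pi\int_1^\infty\frac{\psi(W)\,dW}{(W+w)^2}=\frac1\pi\int_1^\infty\frac{d\psi(W)}{W+w}.$$

Now $f'(z)=-L'(w)/(2z_*w)$. Substituting $s=1/W$ gives (5) with $\nu\ge0$, and $f'(0)=1$ shows that $\nu$ has mass $1$.

A general $p$ is a locally uniform limit of such polynomials: truncate the product and separate multiple zeros. The values $z_*$ converge, and the inverses converge in a complex neighbourhood of $0$. A weak limit of the measures $\nu$ then satisfies (5) near $z=0$, and hence on $[0,z_*)$ by analyticity. ∎

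*Proof of Theorem 3.1.*

**An auxiliary density.** Write $\zeta=z/z_*$ and define

$$H(\alpha):=\int\frac{(1+s)\cos\alpha}{\cos^2\alpha+s^2\sin^2\alpha}\,d\nu(s),\qquad0\le\alpha<\pi/2 .$$

Insert the identity

$$\frac1{w(1+sw)}=\frac2\pi\int_0^\infty\frac{dy}{(1+s^2y^2)(y^2+w^2)}$$

into (5), and put $y=\tan\alpha$. This gives

$$f'(z)=\frac2\pi\int_0^{\pi/2}\frac{H(\alpha)\cos\alpha}{1-\zeta\cos^2\alpha}\,d\alpha,\qquad\text{so}\qquad\frac2\pi\int_0^{\pi/2}H\cos\alpha\,d\alpha=1.\tag{6}$$

With $v=\cos\alpha$, the integrand defining $H$ is $(1+s)v/(s^2+(1-s^2)v^2)$. The derivative of its logarithm with respect to $\log v$ lies in $[-1,1]$. Therefore

$$|H'(\alpha)|\le H(\alpha)\tan\alpha,\qquad H(\alpha)\ge H(0)\cos\alpha,\qquad1\le H(0)\le2.\tag{7}$$

**Abel inversion.** For $0\le a<\pi/2$ and $b=\cos^2a$, let

$$J_a(\zeta):=\int_a^{\pi/2}\frac{\cos\alpha\,d\alpha}{1-\zeta\cos^2\alpha}=\int_0^b\frac{dt}{2\sqrt{1-t}\,(1-t\zeta)} .$$

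Then $J_0(\zeta)=\arcsin\sqrt\zeta/\sqrt{\zeta(1-\zeta)}$, so $J_0(\tau z)=(zF_\tau(z))'$. For $a>0$, define the positive measure

$$dm_a(\tau)=\frac{\sqrt{\tau(1-b)}}{\pi(1-\tau)\sqrt{b-\tau}}\,d\tau,\qquad0<\tau<b .$$

The two identities

$$J_0(\tau\zeta)=\int_0^\tau\frac{dt}{2\sqrt{\tau(\tau-t)}\,(1-t\zeta)},\qquad\int_t^b\frac{d\tau}{(1-\tau)\sqrt{(b-\tau)(\tau-t)}}=\frac{\pi}{\sqrt{(1-b)(1-t)}}$$

show that $J_a(\zeta)=\int J_0(\tau\zeta)\,dm_a(\tau)$. Taking $\zeta=0$ gives $\|m_a\|=1-\sin a$. Set

$$\tilde\mu:=\frac2\pi\Big(H(0)\,\delta_1+\int_0^{\pi/2}H'(a)\,m_a\,da\Big).$$

**Total variation.** We use (6), (7) and the identity $(1-\sin a)\tan a=\cos a-(1-\sin a)/\cos a$:

$$\begin{aligned}\|\tilde\mu\|&\le\frac2\pi\Big(H(0)+\int_0^{\pi/2}H\cos a\,da-\int_0^{\pi/2}H\,\frac{1-\sin a}{\cos a}\,da\Big)\\&\le1+\frac2\pi H(0)\Big(1-\int_0^{\pi/2}(1-\sin a)\,da\Big)\\&=1+\frac2\pi H(0)\Big(2-\frac\pi2\Big)\le\frac8\pi-1 .\end{aligned}$$

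Substitute $H(\alpha)=H(0)+\int_0^\alpha H'$ into (6). The bound just proved justifies Fubini's theorem, and we obtain $f'(z)=\int J_0(\tau z/z_*)\,d\tilde\mu(\tau)$. Let $\mu$ be the image of $\tilde\mu$ under $\tau\mapsto\tau/z_*$. Integration in $z$ gives (3), with $z=1$ included by continuity.

The mass of $\mu$ is $F(0)=1$, and its atom at $1/z_*$ is $2H(0)/\pi>0$. The $n$th Taylor coefficient of $F$ is $g_n\int\tau^nd\mu$, which proves uniqueness. Inequality (4) follows because $\operatorname{dist}(\cdot,V)$ is a continuous seminorm. We also obtain $F\le AG(1)=A\pi^2/4<4$.

**Lower bound for the constant.** Put $r_j=\ell_*/(\ell_j-\ell_*)$. The equation $p'(\ell_*)=0$ says that $\sum_jr_j=1$. Moreover,

$$z_*=\frac{\ell_*}{\prod_j(1+r_j)},\qquad|p''(\ell_*)|=\frac{z_*}{\ell_*^2}\Big(1+\sum_jr_j^2\Big).$$

By (5) and Taylor's formula at $\ell_*$,

$$H(0)=\lim_{z\uparrow z_*}wf'(z)=\frac{1}{\sqrt{2z_*|p''(\ell_*)|}}=\frac{\prod_j(1+r_j)}{\sqrt{2(1+\sum_jr_j^2)}} .$$

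Take $\rho=E=e^{2\sigma|x|}$ for $|x|\le1/2$. The periodic problem splits into the Neumann and Dirichlet problems for $u''+2\sigma u'+\lambda u=0$ on $(0,1/2)$. Its positive eigenvalues are therefore $\sigma^2+4\pi^2j^2$, $j\ge1$. For each fixed $N$, it follows that $\ell_N/\ell_1\to1$ as $\sigma\to\infty$.

Since $r_N\le1/N$, we have $\ell_*\le\ell_N/(N+1)$, and so $\limsup r_1\le1/N$. Thus $r_1=\max_jr_j\to0$ and $H(0)\to e/\sqrt2$. The atom tends to $\sqrt2\,e/\pi>1$ while the total mass stays equal to $1$. Hence

$$\liminf_{\sigma\to\infty}\|\mu\|\ge2\sqrt2\,e/\pi-1 .$$

Finally, suppose that a bar has $\|\mu\|>A'>0$. The functions $\tau\mapsto\Lambda F_\tau$, with $\Lambda\in C[0,\beta^2]^*$, are dense in $C[0,1]$, since a measure annihilating them has all moments zero. So some $\Lambda$ of norm $1$ satisfies $|\Lambda F|>A'\sup_\tau|\Lambda F_\tau|$. Now $|\Lambda(\cdot)|$ is the distance to $\ker\Lambda$, and $\{F_\tau\}$ is precompact. A suitable finite-dimensional subspace of $\ker\Lambda$ therefore violates (4) with the constant $A'$. ∎

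## Appendix C: Detailed Proof of the Error Bounds

Write $b_\eta(\xi)=(\xi-\eta)/(1-\eta\xi)$ and $\xi_m=\beta\tau_m$. We first recall two known results.

**Lemma C.1** (Zolotarev; see [17, 18]). *For $\kappa<\pi$, let $B=\prod_{m=1}^Mb_{\xi_m}$, and let $\beta_M$ be the elliptic modulus with nome $q^{2M}$. Then $|B|\le\sqrt{\beta_M}$ on $[0,\beta]$, with equality and alternating signs at $M+1$ points. Moreover, $q^M\le\beta_M\le4q^M$.*

In the terminology of [18], $B(x^2)$ is the Chebyshev–Blaschke product of degree $2M$ for $[-\sqrt\beta,\sqrt\beta]$.

**Lemma C.2** (Ganelius; see [19, Lemma 1]). *For every $N\ge1$ there are distinct points $x_1,\dots,x_N\in(0,1)$ such that, with an absolute constant $C$,*

$$\max_{0\le x\le1}x^{1/4}\prod_{m=1}^N\Big|\frac{x-x_m}{x+x_m}\Big|\le Ce^{-\pi\sqrt N/2}.$$

Let $\mathcal H$ be the space of real power series $h=\sum h_n\xi^n$ with $\|h\|_{\mathcal H}^2=\sum h_n^2/g_n<\infty$. For $\eta\in[0,1]$, evaluation at $\eta$ is represented by $G_\eta(\xi):=G(\xi\eta)$. We write $\|h\|_2^2=\sum h_n^2$ for the Hardy norm. Clearly $d_M\le\varepsilon_M$. The remaining bounds rest on two reductions.

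**Reduction for upper bounds.** Let $Q$ be the orthogonal projection of $\mathcal H$ onto the functions vanishing at all $\xi_m$. With $\xi=\beta\tau$ and $\eta=z/\beta$, both in $[0,\beta]$, we have

$$F_\tau(z)-I_MF_\tau(z)=\langle QG_\xi,QG_\eta\rangle_{\mathcal H}.$$

Since $I_M$ is linear, Theorem 3.1 gives

$$\varepsilon_M\le A\max_{0\le\xi\le\beta}\|QG_\xi\|_{\mathcal H}^2.\tag{8}$$

The function $h=QG_\xi$ satisfies $h(\xi)=\|h\|_{\mathcal H}^2$. So an estimate $h(\xi)^2\le\epsilon\|h\|_{\mathcal H}^2$ implies $\|QG_\xi\|_{\mathcal H}^2\le\epsilon$.

**Reduction for lower bounds.** Let $\eta_0,\dots,\eta_M\in[0,\beta]$. Suppose that $\dim V\le M$ and $\operatorname{dist}(F_{\eta_j/\beta},V)\le\epsilon$ for all $j$. Choose real $a_i$ with $\sum|a_i|=1$ such that $\sum_ia_iv(\beta\eta_i)=0$ for all $v\in V$. Then $|\sum_ia_iG(\eta_i\eta_j)|\le\epsilon$ for each $j$, and therefore

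$$\epsilon\ge\Big\|\sum_ia_iG_{\eta_i}\Big\|_{\mathcal H}^2.\tag{9}$$

### C.1 Proof of Theorem 3.2(a)

For a smooth function $\phi$ on the unit circle, let

$$D(\phi):=\sum_{n\in\mathbb Z}n|\hat\phi_n|^2=\frac1{2\pi}\int\bar\phi\,(-i\partial_\theta\phi)\,d\theta .$$

For a finite Blaschke product $P$, the product rule gives

$$D(P\phi)=D(\phi)+\frac1{2\pi}\int|P'|\,|\phi|^2\,d\theta.\tag{10}$$

If $P$ has $N$ zeros, all in $[0,\beta]$, then $|P'|$ is a sum of $N$ Poisson kernels. Hence $N\vartheta\le|P'|\le N/\vartheta$ on the circle.

**Upper bound.** The function $h=QG_\xi$ is analytic beyond the closed disc and factors as $h=B\phi$, with $\phi$ analytic and $\|\phi\|_2=\|h\|_2$. By (10), $\sum nh_n^2\ge M\vartheta\|h\|_2^2$. Jensen's inequality and (2) give

$$\|h\|_{\mathcal H}^2\ge\sum(n+1)^{3/2}h_n^2\ge(1+\vartheta M)^{3/2}\|h\|_2^2 .$$

Consequently,

$$h(\xi)^2\le\frac{B(\xi)^2\|h\|_2^2}{1-\xi^2}\le\frac{\beta_M\,\|h\|_{\mathcal H}^2}{(1-\beta^2)(1+\vartheta M)^{3/2}} .$$

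Now apply (8) and $\beta_M\le4q^M$.

**Lower bound.** Take the alternation points of Lemma C.1 as $\eta_0<\dots<\eta_M$. Put

$$u(\xi)=\sum_i\frac{a_i}{1-\eta_i\xi}=\sum_nu_n\xi^n,$$

so that (9) reads $\epsilon\ge\sum g_nu_n^2$.

Exactly one zero of $B$ lies between consecutive points $\eta_i$. Keep the factors of $B$ at which the sequence $a_i$ changes sign, counting $0$ as positive. After adjusting the overall sign, we obtain a Blaschke product $\tilde B$ with $a_i\tilde B(\eta_i)\ge0$ and $|\tilde B|\ge|B|$ in the disc. Since $\|\tilde B\|_2=1$,

$$\|u\|_2\ge\langle u,\tilde B\rangle_2=\sum_ia_i\tilde B(\eta_i)\ge\sqrt{\beta_M}.$$

Next let $P=\prod_{i=0}^Mb_{\eta_i}$. On the circle, $P\bar u=\xi\sum_ia_iP(\xi)/(\xi-\eta_i)$, which is analytic in the disc and vanishes at $0$. Using (10) and $D(\bar u)=-D(u)$, we get

$$\|u\|_2^2\le D(P\bar u)\le-D(u)+\frac{M+1}{\vartheta}\|u\|_2^2 .$$

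Thus $\sum(n+1)u_n^2\le\vartheta^{-1}(M+1)\|u\|_2^2$. By (2) and Jensen's inequality for the decreasing convex function $x^{-3/2}$,

$$\epsilon\ge\frac{\sqrt\pi}2\Big(\frac{\vartheta}{M+1}\Big)^{3/2}\|u\|_2^2\ge\frac{\sqrt\pi}2\Big(\frac{\vartheta}{M+1}\Big)^{3/2}q^M .\qquad∎$$

### C.2 Proof of Theorem 3.2(b)

**Upper bound.** Here $\beta=1$, and $h=QG_\xi$ vanishes at $1$. By Cauchy–Schwarz and (2), for $|y|\le1$,

$$|h(y)|^2\le\|h\|_{\mathcal H}^2\sum_ng_n\min(4,n^2|1-y|^2)\le C\|h\|_{\mathcal H}^2\,|1-y|^{1/2}.$$

So $h(y)/(1-y)^{1/4}$ is bounded in the disc, and it vanishes at $\xi_1,\dots,\xi_{M-1}$. Dividing out these zeros gives

$$|h(\xi)|\le C\|h\|_{\mathcal H}\,(1-\xi)^{1/4}\prod_{m<M}|b_{\xi_m}(\xi)| .$$

With $x=(1-\xi)/(1+\xi)$, we have $1-\xi\le2x$ and $|b_{\xi_m}(\xi)|=|x-x_m|/(x+x_m)$. Lemma C.2 and (8) give $\varepsilon_M\le Ce^{-\pi\sqrt{M-1}}$, which proves the upper bound.

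**Lower bound.** Put $\alpha=\frac14+M^{-1/2}<1$. Choose $\eta_0,\dots,\eta_M\in[\tau_0,1]$ to maximize $\prod_i(1-\eta_i)^\alpha\prod_{i<j}|b_{\eta_i}(\eta_j)|$, and set

$$\phi_i(\xi)=(1-\xi)^\alpha\prod_{j\ne i}b_{\eta_j}(\xi).$$

By this choice, $|\phi_i(\eta_i)|$ is the maximum of $|\phi_i|$ on $[\tau_0,1]$.

Write $\xi=\tanh(t/2)$, $\eta_j=\tanh(t_j/2)$ and $\tau_0=\tanh(t_*/2)$. For $t\ge0$ we have $1-\xi\ge e^{-t}$ and $|b_{\eta_j}(\xi)|=\tanh(|t-t_j|/2)$. Since $\int_{\mathbb R}\log\coth(|t|/2)\,dt=\pi^2/2$, the mean of $-\log|\phi_i|$ over $t\in[t_*,t_*+T]$ is at most

$$\alpha t_*+\frac{\alpha T}2+\frac{\pi^2M}{2T}.$$

Take $T=\pi\sqrt{M/\alpha}$ and use $\sqrt{\alpha M}\le\sqrt M/2+1$. This yields

$$|\phi_i(\eta_i)|\ge c\,e^{-\pi\sqrt M/2}.\tag{11}$$

In the disc, $|b_{\eta_j}'(\xi)|\le4/|1-\xi|$, so $|\phi_i'(\xi)|\le(4M+1)|1-\xi|^{\alpha-1}$. By (2) and the beta integral, $\|h\|_{\mathcal H}^2$ is comparable to

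$$h(0)^2+\int_{|\xi|<1}|h'(\xi)|^2(1-|\xi|^2)^{-1/2}\,d^2\xi .$$

Using the coordinates $1-\xi=Re^{i\theta}$, we obtain

$$\|\phi_i\|_{\mathcal H}^2\le C+CM^2\int_{-\pi/2}^{\pi/2}\int_0^{2\cos\theta}\frac{R^{2\alpha-3/2}}{\sqrt{2\cos\theta-R}}\,dR\,d\theta\le CM^{5/2}.\tag{12}$$

Indeed, the inner integral is $(2\cos\theta)^{2\alpha-1}$ times the beta function at $(2M^{-1/2},\frac12)$, which is $O(\sqrt M)$.

In (9), some index $i$ has $|a_i|\ge1/(M+1)$. Since $\phi_i$ vanishes at the other points,

$$|a_i\phi_i(\eta_i)|=\Big|\Big\langle\phi_i,\sum_ja_jG_{\eta_j}\Big\rangle_{\mathcal H}\Big|\le\|\phi_i\|_{\mathcal H}\sqrt\epsilon .$$

Together with (11) and (12), this gives $\epsilon\ge cM^{-9/2}e^{-\pi\sqrt M}$. ∎

## Appendix D: Detailed Proof for Oblique Incidence

*Proof of Proposition 4.1.* At $k_1=\pi$, reflection symmetry splits the problem into the Neumann–Dirichlet and Dirichlet–Neumann problems between the centres of adjacent layers. Their lowest eigenvalues $\lambda_\pm(k_2,\varrho)$ are simple, hence analytic, and $\lambda_\varrho(\pi,k_2)=\min(\lambda_+,\lambda_-)$.

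Let $q_1^2=\lambda-k_2^2$ and $q_2^2=\varrho\lambda/2-k_2^2$. For $q_1,q_2\in(0,2\pi)$, the two matching conditions at the interface are $X=\pm Y$, where

$$X=\log\Big(\tan\frac{q_1}4\tan\frac{q_2}4\Big),\qquad Y=\log\frac{q_1}{2q_2}.$$

Both hold at $(q_1,q_2)=(4\pi/3,2\pi/3)$. The eigenfunctions there have no interior zeros, so they belong to the lowest eigenvalues. Hence $\lambda_+=\lambda_-$ at

$$k_2=k^*(\varrho):=\frac{\pi}{3}\sqrt{\frac{8(2\varrho-1)}{2-\varrho}}\in(0,\pi),$$

and $k^*$ is strictly increasing on $[3/4,1]$.

The gradients of $X$ and $Y$ in $(q_1,q_2)$ have signs $(+,+)$ and $(+,-)$, and $(\lambda,k_2)\mapsto(q_1,q_2)$ is a local diffeomorphism at this point. The crossing is therefore transversal. Restrict $\varrho$ to a small closed interval, so that each $\varrho$ has exactly one crossing in a fixed neighbourhood of the range of $k^*$.

Choose $\varrho_1,\dots,\varrho_{2M}$ in this interval so that the points $k^*(\varrho_j)$ have spacing $2h$, where $h=c/M$ with $c$ small. Let $S_{ij}$ be the undivided centred fourth difference of $\lambda_{\varrho_i}(\pi,\cdot)$ at $k^*(\varrho_j)$, with step $h$. The corner at the crossing gives $S_{ii}\ge ch$, while smoothness elsewhere gives $S_{ij}=O(h^4)$ for $i\ne j$. All singular values of $S$ are thus at least $ch$.

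If $V$ approximates the family within $\epsilon$, then $S$ lies within $16\epsilon$, entry by entry, of a matrix of rank at most $M$. Comparing Frobenius norms gives $M(ch)^2\le(2M)^2(16\epsilon)^2$. Hence $\epsilon\ge cM^{-3/2}$. ∎

## References

[1] You, H., Yu, Y., Silling, S., D'Elia, M.: Data-driven learning of nonlocal models: from high-fidelity simulations to constitutive laws. AAAI Spring Symposium: MLPS (2021)

[2] Zhang, L., You, H., Yu, Y.: MetaNOR: a meta-learnt nonlocal operator regression approach for metamaterial modeling. arXiv:2206.02040 (2022)

[3] Tripuraneni, N., Jin, C., Jordan, M.: Provable meta-learning of linear representations. ICML, 10434–10443 (2021)

[4] Brown, B.M., Eastham, M.S.P., Schmidt, K.M.: Periodic Differential Operators. Birkhäuser (2013)

[5] Weckner, O., Silling, S.A.: Determination of nonlocal constitutive equations from phonon dispersion relations. Int. J. Multiscale Comput. Eng. **9** (2011)

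[6] Lóczi, L., Ketcheson, D.I.: An arbitrary-order effective medium equation for the one-dimensional linear wave equation with periodic coefficients. arXiv:2612.25594 (2026)

[7] Shmuel, G., Band, R.: Universality of the frequency spectrum of laminates. J. Mech. Phys. Solids **92**, 127–136 (2016)

[8] Bergman, D.J.: The dielectric constant of a composite material: a problem in classical physics. Phys. Rep. **43** (1978)

[9] Srivastava, A.: On the optimality of reduced-order models for band structure computations: a Kolmogorov $n$-width perspective. arXiv:2604.04338 (2026)

[10] Eremenko, A., Yuditskii, P.: Comb functions. Contemp. Math. **578** (2012)

[11] Uchiyama, M.: Operator monotone functions which are defined implicitly and operator inequalities. J. Funct. Anal. **175** (2000)

[12] Fisher, S.D., Micchelli, C.A.: The $n$-width of sets of analytic functions. Duke Math. J. **47** (1980)

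[13] Beckermann, B., Townsend, A.: On the singular values of matrices with displacement structure. SIAM J. Matrix Anal. Appl. **38** (2017)

[14] Webb, M.: Low-rank approximation of analytic kernels. arXiv:2509.14017 (2025)

[15] Carleson, L.: A representation formula for the Dirichlet integral. Math. Z. **73** (1960)

[16] Newman, D.J.: Rational approximation to $|x|$. Michigan Math. J. **11** (1964)

[17] Akhiezer, N.I.: Elements of the Theory of Elliptic Functions. American Mathematical Society (1990)

[18] Ng, T.W., Tsang, C.Y.: Chebyshev–Blaschke products: solutions to certain approximation problems and differential equations. J. Comput. Appl. Math. **277** (2015)

[19] Jang, A.P., Haber, S.: Numerical indefinite integration of functions with singularities. Math. Comp. **70** (2001)
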